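# ON THE LIMITS OF SECOND ORDER DUALITY FOR A NON-DIFFERENTIABLE PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

The general second order dual of Zhang and Mond to the problem of minimising $f(x)+(x^TBx)^{1/2}$, with $C^2$ data on $\mathbb R^n$, is shown to have supremum $+\infty$ for non-convex $f$ in two cases: when $f$ has a strict local minimiser with Hessian of rank at least $n-1$, and when $f$ is coercive and $B$ has rank at least $n-1$. This holds whatever the constraints and their partition, and both ranks are best possible. It is also shown that a $C^2$ second order pseudo-invex function on $\mathbb R^n$ with a non-empty bounded set of minimisers is convex.

## 1. INTRODUCTION

In [16], Zhang and Mond studied duality for the following problem of Mond [9]:

$$\text{(P)}\qquad \text{Minimise } f(x)+(x^TBx)^{1/2}\quad\text{subject to } g(x)\ge 0 .$$

Here $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $B$ is symmetric and positive semi-definite. We assume throughout that $f$ and $g$ are of class $C^2$. To each partition $I_0,I_1,\dots,I_r$ of $M=\{1,\dots,m\}$ they attached the second order dual

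$$\text{(2GD)}\qquad \text{Maximise } f(u)-\sum_{i\in I_0}y_ig_i(u)+u^TBw-\tfrac12p^T\nabla^2\Big[f(u)-\sum_{i\in I_0}y_ig_i(u)\Big]p$$

subject to

$$\nabla f(u)-\nabla y^Tg(u)+Bw+\nabla^2f(u)p-\nabla^2y^Tg(u)p=0,\tag{1}$$

$$\sum_{i\in I_\alpha}y_ig_i(u)-\tfrac12p^T\nabla^2\sum_{i\in I_\alpha}y_ig_i(u)\,p\le0,\qquad \alpha=1,\dots,r,\tag{2}$$

$$w^TBw\le1,\qquad y\ge0 .$$

The choice $I_0=M$ gives a dual of Mangasarian type [8], and $I_1=M$ gives one of Mond-Weir type [11].

Mond [10] obtained second order duality for differentiable problems under second order convexity, and Bector and Bector [2] introduced invex versions of this condition. Weak duality for (2GD) is proved in [16] under second order pseudo-invexity and quasi-incavity. Yang and Zhang [14] later amended the converse theorem of [16]. Zălinescu [15] showed that most notions of second order generalised convexity have simple intrinsic characterisations, as Ben-Israel and Mond [3] had done for invexity. Such characterisations reformulate the hypotheses. To our knowledge, it has not been determined whether any hypothesis can make (2GD) a dual when $f$ is non-convex and has, say, a non-degenerate minimum.

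In this paper, we show that none can, by bounding the value of (2GD) itself from below. If $f$ is not convex, this value is $+\infty$ in either of the following cases (Theorem 2):

* $f$ has a strict local minimiser at which $\operatorname{rank}\nabla^2f\ge n-1$;
* $f$ is coercive (that is, $f(x)\to\infty$ as $|x|\to\infty$) and $\operatorname{rank}B\ge n-1$.

We then prove, with no rank condition, that a $C^2$ second order pseudo-invex function with a non-empty bounded set of minimisers is convex (Corollary 1). Finally, for every $B$ of rank at most $n-2$, we construct a coercive non-convex problem for which (2GD) is an exact dual (Theorem 4).

The main proof transports information along an approximate form of the continuous Newton method (see Smale [13]), and shows that a certain gradient map is injective over almost every value. The passage from injectivity to convexity has precedents in Ball [1] and in Chern and Lashof [5]. Singular Hessians are handled by an argument of Hartman and Nirenberg [7].

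We shall need the theorems of Brouwer and Sard, Alexandrov's theorem that a finite concave function has a second order expansion almost everywhere [6], and the following result of Rebjock and Boumal [12, Theorem 2.16 and Corollary 2.17].

**PROPOSITION 1.** *Let $\bar x$ be a local minimiser of a $C^2$ function $L$, and suppose that $|\nabla L|^2\ge k\,(L-L(\bar x))$ near $\bar x$, where $k>0$. Then, near $\bar x$, the local minimisers with value $L(\bar x)$ form a $C^1$ submanifold without boundary, whose tangent space at $\bar x$ is the kernel of $\nabla^2L(\bar x)$.*

## 2. THE LOWER BOUND

In what follows, $L:\mathbb R^n\to\mathbb R$ is of class $C^2$.

DEFINITION 1: The *Newton value* of $L$ is

$$N(L)=\sup\Big\{L(u)-\tfrac12p^T\nabla^2L(u)p\ :\ u,p\in\mathbb R^n,\ \nabla L(u)+\nabla^2L(u)p=0\Big\}.$$

DEFINITION 2: A *well* of $L$ is a non-empty bounded open set $W$ with $\min_{\overline W}L<\min_{\partial W}L$. Its *floor* is the set of minimisers of $L$ over $\overline W$.

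A strict local minimiser is the floor of a well. So is the set of global minimisers, when it is non-empty and bounded.

Call $(y,w)$ *admissible* if $y\ge0$, $y_i=0$ for $i\notin I_0$, and $w^TBw\le1$. Put

$$L_{y,w}(x)=f(x)-y^Tg(x)+x^TBw .$$

The constraints (2) hold trivially for an admissible pair, so

$$\text{supremum (2GD)}\ \ge\ N(L_{y,w}).\tag{3}$$

**THEOREM 1.** (Convexity) *Suppose that the floor of some well of $L$ has a connected component $S$ which is convex, and that $\operatorname{rank}\nabla^2L\ge n-1$ at each point of $S$. If $N(L)<\infty$, then $L$ is convex on $\mathbb R^n$.*

PROOF: After subtracting a constant, we may assume that $N(L)\le0$. Let $F=\Phi\circ L$, where

$$\Phi'(s)=\big(s+\sqrt{1+s^2}\big)^{1/2},\qquad \frac{\Phi''(s)}{\Phi'(s)}=\frac1{2\sqrt{1+s^2}} .$$

Then $F$ has the same wells and floors as $L$, and the two Hessians have the same rank on $S$.

*Step 1. At every point $u$ there is a vector $X$ with*

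$$\nabla^2F(u)X=\nabla F(u).\tag{4}$$

*Moreover, if $\nabla^2F(u)$ is positive semi-definite, then so is $\nabla^2L(u)$.*

Write $a=\nabla L(u)$, $H=\nabla^2L(u)$, $\kappa=(\Phi''/\Phi')(L(u))$ and $G=H+\kappa aa^T$. Then $\nabla F(u)=\Phi'a$ and $\nabla^2F(u)=\Phi'G$. According as $a$ does or does not lie in the range of $H$, there is a vector $q$ with

$$Hq=a,\quad a^Tq\ge2L(u),\qquad\text{or}\qquad Hq=0,\quad a^Tq=1 .\tag{5}$$

The inequality comes from $N(L)\le0$ with $p=-q$. In the first case $1+\kappa a^Tq\ge1+2\kappa L(u)>0$, and we take $X=q/(1+\kappa a^Tq)$. In the second we take $X=q/\kappa$. In both cases $GX=a$, which is (4), and $\kappa a^TX\le1$.

If $G$ is positive semi-definite, the generalised Schwarz inequality gives, for all $z$,

$$\kappa(a^Tz)^2=\kappa(X^TGz)^2\le\kappa(a^TX)\,z^TGz\le z^TGz .$$

Thus $z^THz\ge0$.

*Step 2. There are orthonormal coordinates $x=(x',x_n)$ with the following property. For each $v=(v',1)$, the set $S$ has a neighbourhood $U_v$ in which $\nabla F$ vanishes only on $S$ and takes each non-zero multiple of $v$ at most once.*

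Since $\nabla F=0$ on the convex set $S$, we have $\nabla^2F(u)(u_1-u)=0$ for $u,u_1\in S$. By the rank condition, $S$ is a point, or else a segment whose direction spans the kernel of the Hessian at each of its points. We can therefore choose coordinates in which $S$ lies on the $x_n$-axis and

$$\nabla^2F=\operatorname{diag}(A,\lambda)\quad\text{on }S,$$

with $A$ positive definite of order $n-1$ and $\lambda\ge0$.

The gradient is a multiple of $v$ exactly where the $C^1$ map $E=\nabla_{x'}F-v'\,\partial_nF$ vanishes. On $S$ we have $E=0$ and $\partial E/\partial x'=A$. By the implicit function theorem, the zeros of $E$ in a thin tube about $S$ form a $C^1$ curve $c(\tau)=(\xi(\tau),\tau)$ containing $S$, where $\tau$ ranges over an open interval. On $S$,

$$v^Tc'=1+\lambda\,v'^TA^{-1}v'>0 .$$

Let $U_v$ be such a tube, so small that it lies in the well, the derivative of $E$ has rank $n-1$ in it, and $v^Tc'>0$ throughout. Write $\nabla F(c(\tau))=\rho(\tau)v$. Then

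$$(F\circ c)'=\rho\,v^Tc'.\tag{6}$$

Suppose that $\rho(\tau)\ne0$, and let $X$ satisfy (4) at $c(\tau)$. The derivative of $E$ along $X$ is zero, so $X$ is a multiple of $c'(\tau)$. The derivative of $\partial_nF$ along $X$ is $\rho(\tau)\neq 0$. Hence $\rho'\ne0$ wherever $\rho\ne0$.

It follows that $\rho$ vanishes identically between any two of its zeros. By (6), these zeros give a connected subset of the floor. This subset contains $S$, and so equals $S$. On each of the two remaining intervals, $\rho$ is non-zero and strictly monotone. Since $F\circ c$ is least on $S$, (6) shows that $\rho<0$ on the left interval and $\rho>0$ on the right one. This proves Step 2.

For $t>0$, let $D_t$ be the connected component of $\{|\nabla F|<t\}$ which contains $S$. Then $|\nabla F|=t$ on $\partial D_t$. By Step 2, $|\nabla F|$ has a positive minimum on the boundary of any small compact neighbourhood of $S$. Hence any given neighbourhood of $S$ contains $D_t$ for all small $t$.

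*Step 3. Let $D_t$ be bounded. Then*

$$D_s=D_t\cap\{|\nabla F|<s\},\qquad 0<s<t .\tag{7}$$

*Also, if $\theta_n\ne0$, there is at most one $u\in D_t$ with $\nabla F(u)=\theta$ and $\nabla^2F(u)$ non-singular.*

Let $0<\delta<t$. By (4), the inequality $|\nabla^2F\,Y+\nabla F|<\delta$ has a constant solution $Y$ near each point. The inequality is convex in $Y$, so a partition of unity gives a smooth compactly supported vector field $Y$ satisfying it on $\overline{D_t}$. Let $\phi_\tau$ be the flow of $Y$.

For $x\in D_t$, integrating the derivative of $e^\tau\nabla F(\phi_\tau x)$ gives

$$\big|\nabla F(\phi_\tau x)-e^{-\tau}\nabla F(x)\big|\le\delta(1-e^{-\tau})\tag{8}$$

as long as the trajectory stays in $\overline{D_t}$. In particular, $|\nabla F(\phi_\tau x)|\le\max(|\nabla F(x)|,\delta)<t$. So the trajectory never reaches $\partial D_t$, and (8) holds for all $\tau\ge0$.

Let $x\in D_t$ with $|\nabla F(x)|<s$, and take $\delta<s$. Join $x$ to a point of $S$ by a path $\Gamma$ in $D_t$. By (8), $|\nabla F|<s$ on the forward trajectories of the two ends of $\Gamma$, and also on $\phi_T(\Gamma)$ for large $T$. Hence $x\in D_s$, which proves (7).

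Now suppose that there are two points $u$ as described. Then $\nabla F$ has two continuous local inverses $\sigma_1,\sigma_2$, with disjoint ranges in $D_t$, on a closed ball $K$ of centre $\theta$ and radius $\varepsilon$. Put $v=\theta/\theta_n$. Choose $s<t$ with $D_s\subset U_v$, then $T>0$ with $e^{-T}|\theta|<s$, and then $\delta<\min(t,\varepsilon e^{-T})$. By (8), the maps

$$h_j(z)=e^T\nabla F(\phi_T\sigma_j(z)),\qquad j=1,2,$$

satisfy $|h_j(z)-z|<\varepsilon$ on $K$. Brouwer's theorem, applied to $z\mapsto\theta+z-h_j(z)$, gives $z_j\in K$ with $h_j(z_j)=\theta$. The two points $\phi_T\sigma_j(z_j)$ are distinct, since $\phi_T$ is injective. The gradient at both is $e^{-T}\theta$, so by (7) they lie in $D_s\subset U_v$. This contradicts Step 2.

*Step 4. Let $D=D_t$ be bounded. Then $\nabla^2F$ is positive definite at each point of $D$ where it is non-singular.*

Let $R$ be the set of regular values $\theta$ of $\nabla F$ with $|\theta|<t$ and $\theta_n\ne0$. Sard's theorem holds for $C^1$ maps of $\mathbb R^n$ into itself, so $R$ is dense in the ball $|\theta|<t$. For $\theta\in R$, the function $F_\theta(x)=F(x)-\theta^Tx$ has at most one stationary point in $\overline D$, by Step 3.

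Call $\theta\in R$ *good* if $F_\theta$ has a local minimiser in $D$. By Step 2, a small open neighbourhood of $S$ is a well of $F$, so every sufficiently small $\theta\in R$ is good.

Fix $0<\varepsilon<t/2$. Let $d>0$ be the distance from $\partial D$ to the compact set

$$C=\overline D\cap\{|\nabla F|\le t-\varepsilon\},$$

and put $\beta=\varepsilon d/2$. Let $\theta$ be good, with $|\theta|<t-2\varepsilon$, and let $z$ be the corresponding local minimiser. It is non-degenerate. Hence the set $\mathcal A$ of points whose trajectory under $\dot x=-\nabla F_\theta(x)$ stays in $D$ and tends to $z$ is open. Put

$$V=\{x\in\mathcal A: F_\theta(x)<F_\theta(z)+\beta\}.$$

On $D\setminus C$ we have $|\nabla F_\theta|\ge\varepsilon$, so a trajectory starting in $V$ reaches $C$ within length $d/2$. Therefore $\overline V\subset D$. The compact set $\overline V$ is forward invariant and contains no stationary point other than $z$, so every trajectory in it tends to $z$. Thus $\overline V\subset\mathcal A$, and consequently $F_\theta=F_\theta(z)+\beta$ on $\partial V$.

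It follows that $V$ is a well of $F_{\tilde\theta}$ whenever $|\tilde\theta-\theta|<\beta/\operatorname{diam}D$, so every such $\tilde\theta\in R$ is good. This radius does not depend on $\theta$. Since $R$ is dense, every $\theta\in R$ with $|\theta|<t-2\varepsilon$ is good. Letting $\varepsilon\to0$ shows that all of $R$ is good.

If $u\in D$ and $\nabla^2F(u)$ is non-singular, then $u$ is a limit of points $u_j\in D$ with $\theta_j=\nabla F(u_j)\in R$. Being the only stationary point of $F_{\theta_j}$ in $D$, the point $u_j$ is a local minimiser of that function. So $\nabla^2F(u)$ is positive semi-definite, and hence positive definite.

*Step 5. Let $D=D_t$ be bounded. Then $\nabla^2F$ is positive semi-definite throughout $D$.*

We argue as in [7]. Suppose that the open set $\Omega\subset D$ on which $\nabla^2F$ has a negative eigenvalue is not empty. Let $k$ be the largest rank of $\nabla^2F$ on $\Omega$, attained at $u_0$. By Step 4, $1\le k<n$.

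Take new orthonormal coordinates $(a,b)\in\mathbb R^k\times\mathbb R^{n-k}$ in which the block $A=\nabla^2_{aa}F$ is non-singular at $u_0$. Let $\Omega'$ be the open subset of $\Omega$ on which $A$ is non-singular. On $\Omega'$ the Hessian has rank $k$ and is congruent to $\operatorname{diag}(A,0)$, so $A$ has a negative eigenvalue.

Near any point of $\Omega'$, we can use $(\zeta,b)$, where $\zeta=\nabla_aF$, as $C^1$ coordinates ranging over a product of balls. Then $\partial a/\partial\zeta=A^{-1}$. Since the rank is $k$, the vector $\nabla_bF$ depends on $\zeta$ alone. The function

$$\Psi(\zeta,b)=\zeta^Ta(\zeta,b)-F(a(\zeta,b),b)$$

satisfies $\nabla_\zeta\Psi=a$ and $\nabla_b\Psi=-\nabla_bF$. Hence $\Psi$ is affine in $b$. Differentiating in $\zeta$ shows that $a$ and $A^{-1}$ are affine in $b$ too.

Each set on which $\zeta$ is constant is therefore a piece of an $(n-k)$-plane. As $\nabla F$ is constant on it, this plane is parallel to the kernel of the Hessian. We have shown:

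$(*)$ If $x\in\Omega'$ and $\nabla^2F(x)e=0$, then, for $\tau$ near $0$, $\nabla F(x+\tau e)$ is constant and $A(x+\tau e)^{-1}$ is affine in $\tau$.

Take $e\ne0$ in the kernel at $u_0$. Let $[0,\tau_1)$ be the largest interval of this form on which $u_0+\tau e\in\Omega'$ and $\nabla^2F(u_0+\tau e)e=0$. Then $\tau_1>0$ by $(*)$, and $\tau_1<\infty$ because $D$ is bounded. Put $u_1=u_0+\tau_1e$.

By $(*)$, $\nabla F(u_1)=\nabla F(u_0)$, so $u_1\notin\partial D$ and hence $u_1\in D$. Also $A^{-1}$ is affine on $[0,\tau_1)$ and so has a finite limit at $\tau_1$. Thus $A(u_1)$ is non-singular and still has a negative eigenvalue. Therefore $u_1\in\Omega'$ and $\nabla^2F(u_1)e=0$. Now $(*)$ contradicts the choice of $\tau_1$.

*Step 6. Every $D_t$ is bounded.*

Let $t^*>0$ be the supremum of those $t$ for which $D_t$ is bounded, and suppose that $t^*<\infty$. Fix $0<s<t^*$, and let $\mu>0$ be the minimum of $|\nabla L|$ on $\partial D_s$.

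Let $s<t<t^*$ and $x\in D_t\setminus D_s$, and follow the trajectory of $-\nabla F$ from $x$. By Steps 5 and 1, both Hessians are positive semi-definite on $D_t$. Since $\nabla F$ is a positive multiple of $\nabla L$, both $|\nabla F|$ and $|\nabla L|$ are non-increasing along the trajectory, which therefore stays in $D_t$. By (7), $|\nabla F|\ge s$ on $D_t\setminus D_s$. So the trajectory reaches $\partial D_s$, and

$$|\nabla L(x)|\ge\mu,\qquad \operatorname{dist}(x,\partial D_s)\le\frac1s\Big(F(x)-\min_{\partial D_s}F\Big).\tag{9}$$

The first inequality gives $\Phi'(L(x))<t^*/\mu$. As $\Phi'$ increases to infinity, $L(x)$ and $F(x)$ are bounded above independently of $x$ and $t$. The second inequality then shows that $D_{t^*}=\bigcup_{t<t^*}D_t$ is bounded.

By (4), the derivative of $|\nabla F|^2$ along $X$ is $2|\nabla F|^2$. So $\{|\nabla F|\le t^*\}$ is a $C^1$ manifold with boundary, and $\overline{D_{t^*}}$ is a compact, relatively open subset of it. Hence $\overline{D_{t^*}}$ has a compact neighbourhood on whose boundary $|\nabla F|>t^*$. This neighbourhood contains $D_t$ for some $t>t^*$, a contradiction.

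Finally, every point lies in some $D_t$, since $|\nabla F|$ is bounded on a segment joining it to $S$. By Steps 6, 5 and 1, $\nabla^2L$ is positive semi-definite everywhere. ∎

**THEOREM 2.** (Lower Bound) *Let $(y,w)$ be admissible, and suppose that $L=L_{y,w}$ is not convex. Assume that either*

(a) *$L$ has a strict local minimiser at which $\operatorname{rank}\nabla^2L\ge n-1$; or*

(b) *$L$ has a well, $w^TBw<1$, and $\operatorname{rank}B\ge n-1$.*

*Then* $\ \text{supremum (2GD)}=+\infty$.

PROOF: Case (a) follows from (3) and Theorem 1.

In case (b), let $W$ be the well, $Z$ the range of $B$, and $\Pi$ the orthogonal projection onto $Z$. For $b\in Z$, put $L^b(x)=L(x)+b^Tx$. If $b$ is small, then $L^b=L_{y,\tilde w}$ for an admissible pair $(y,\tilde w)$, and $W$ is a well of $L^b$.

The function $\omega(b)=\min_{\overline W}L^b$ is finite and concave on $Z$. By Alexandrov's theorem, there are such a small $b$, a vector $c\in Z$ and a constant $K>0$ with

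$$\omega(b+h)\ge\omega(b)+c^Th-K|h|^2\quad\text{for all small }h\in Z .$$

For $x\in\overline W$ we also have $L^b(x)+h^Tx\ge\omega(b+h)$. Take $h=\varepsilon(c-\Pi x)$, where $0<\varepsilon\le1/(2K)$ is small enough for all $x\in\overline W$. This gives

$$L^b(x)\ge\omega(b)+\tfrac12\varepsilon|\Pi x-c|^2,\qquad x\in\overline W.\tag{10}$$

By (10), the floor of $W$ for $L^b$ lies in $\{\Pi x=c\}$, which is a point or a line. Its components are therefore convex. At each point of the floor, (10) holds with equality, so $\nabla^2L^b-\varepsilon\Pi$ is positive semi-definite there and $\operatorname{rank}\nabla^2L^b\ge n-1$. Since $L^b$ is not convex, Theorem 1 gives $N(L^b)=+\infty$, and (3) completes the proof. ∎

Two special cases deserve mention. The pair $(0,0)$ is admissible for every partition, and $L_{0,0}=f$. This gives the two statements of the Introduction, with no assumption on $g$ beyond smoothness. If (P) is feasible, weak duality then fails for all the duals (2GD) at once.

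If $I_0=M$, every $y\ge0$ is allowed. So the dual of Mangasarian type is unbounded as soon as one Lagrangian $L_{y,w}$ is non-convex and has a non-degenerate local minimum.

## 3. SECOND ORDER PSEUDO-INVEXITY

In this section we remove the rank conditions, in the case where the Newton value does not exceed the minimum. The definition used in [16] is the following.

DEFINITION 3: [2, 16] $L$ is *second order pseudo-invex* if, for each $p\in\mathbb R^n$, there is a function $\eta$ such that, for all $x,u\in\mathbb R^n$,

$$\eta(x,u)^T\big[\nabla L(u)+\nabla^2L(u)p\big]\ge0\ \Longrightarrow\ L(x)\ge L(u)-\tfrac12p^T\nabla^2L(u)p .$$

As in [3, 15], the function $\eta$ can be eliminated. If the bracket vanishes, the premise holds for every $\eta$. Otherwise the premise fails when $\eta$ is minus the bracket. So Definition 3 says exactly that

$$N(L)\le\inf L.\tag{11}$$

Requiring $\eta$ to be independent of $p$ gives a condition which also implies (11).

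**LEMMA 1.** *Let $N(L)\le0$ and $0<c_0<c_1$. Let $K$ be a non-empty compact, relatively open subset of $\{c_0\le L\le c_1\}$. Then, over $K$, the maximum of $|\nabla L|^2/L$ and the minimum of $|\nabla L|$ are attained where $L=c_0$, and the minimum of $|\nabla L|^2/L$ is attained where $L=c_1$.*

PROOF: Taking $p=0$ shows that $L\le0$ at every stationary point, so $\nabla L\neq0$ on $K$. At $u\in K$, take $q$ as in (5). Along $q$, the derivative of $L$ is $a^Tq>0$. The derivative of $\log|\nabla L|^2$ is $2$ in the first case of (5) and $0$ in the second. Hence, for $\varepsilon>0$, the functions

$$\log|\nabla L|^2-(1+\varepsilon)\log L\qquad\text{and}\qquad\log|\nabla L|^2+\varepsilon L$$

have, respectively, negative and positive derivative along $q$.

A short step along $-q$ stays in $K$ unless $L(u)=c_0$, and a short step along $q$ stays in $K$ unless $L(u)=c_1$. So the first function is greatest at level $c_0$ and least at level $c_1$, and the second is least at level $c_0$. Now let $\varepsilon\to0$. ∎

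**THEOREM 3.** (Convexity without a Rank Condition) *If $L$ has a well $W$ with $N(L)\le\min_{\overline W}L$, then $L$ is convex. Moreover, it has a unique minimiser, at which its Hessian is positive definite.*

PROOF: We may assume that $\min_{\overline W}L=0$, so that $L\le0$ at every stationary point. Let $S$ be the floor. Choose $0<c_1<\min_{\partial W}L$, and put $W_1=W\cap\{L<c_1\}$.

Apply Lemma 1 to $W\cap\{c_0\le L\le c_1\}$ and let $c_0\to0$. This gives $k>0$ with $|\nabla L|^2\ge kL$ on $W_1$. By Proposition 1, $S$ is a finite disjoint union of compact connected $C^1$ manifolds without boundary, whose tangent spaces are the kernels of $\nabla^2L$.

We show next that $L$ is coercive. Let $\mathcal A$ be the open set of points whose forward trajectory under $-\nabla L$ meets $W_1$. For $c\ge c_1$, put $\mathcal A_c=\mathcal A\cap\{L<c\}$. Since $W_1$ is open and closed in $\{L<c_1\}$, we have $\mathcal A_{c_1}=W_1$.

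Suppose that $\mathcal A_c$ is bounded. Its closure is compact and forward invariant, so each trajectory in the closure has a stationary limit point. There $L\le 0$, so this point lies in $\overline{W_1}\cap\{L<c_1\}=W_1$, and the trajectory meets $W_1$. Since no point at level $c$ is stationary, it follows that

$$\overline{\mathcal A_c}=\mathcal A\cap\{L\le c\}.\tag{12}$$

This has two consequences.

First, if $c>c_1$, Lemma 1 applies to $\mathcal A\cap\{c_1\le L\le c\}$. It shows that $|\nabla L|\ge\mu$ there, where $\mu>0$ is the minimum of $|\nabla L|$ on $\partial W_1$. So $\mathcal A_c$ lies within distance $(c-c_1)/\mu$ of $W_1$. Boundedness of $\mathcal A_c$ therefore passes to finite increasing limits of $c$.

Second, $\overline{\mathcal A_c}$ has a compact neighbourhood $V\subset\mathcal A$. By (12), $L\ge c'$ on $\partial V$ for some $c'>c$. Trajectories from $\mathcal A_{c'}$ reach $W_1$ without meeting $\partial V$, so $\mathcal A_{c'}\subset V$ is bounded.

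Hence every $\mathcal A_c$ is bounded. By (12), $\mathcal A$ is closed as well as open, so $\mathcal A=\mathbb R^n$. Thus $L$ is coercive, and $S=\{L\le0\}$ is the set of all its stationary points.

We finish with a topological argument known for functions satisfying a global Polyak-Łojasiewicz inequality (compare [4]). The set $S$ is a retract of one of its neighbourhoods, and this neighbourhood contains $\{L<c\}$ for some $c>0$. Contract $S$ within $\mathbb R^n$ to one of its points. The flow of $-\nabla L$ fixes $S$ and, after a long enough time, carries the compact range of this homotopy into $\{L<c\}$. Composing with the retraction shows that $S$ is contractible.

A compact connected manifold without boundary has non-zero homology modulo 2 in its top dimension. So $S$ is a point, and the Hessian there has trivial kernel. Theorem 1 now shows that $L$ is convex. ∎

From (11) and Theorem 3 we obtain the following.

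**COROLLARY 1.** *A $C^2$ second order pseudo-invex function on $\mathbb R^n$ whose set of minimisers is non-empty and bounded is convex. In particular, every coercive $C^2$ second order pseudo-invex function on $\mathbb R^n$ is convex.*

This applies to the function $f(\cdot)-\sum_{i\in I_0}y_ig_i(\cdot)+(\cdot)^TBw$ in Theorems 4, 5 and 6 of [16], whenever it satisfies Definition 3 and has such a set of minimisers. The next corollary assumes only weak duality, and no invexity.

**COROLLARY 2.** *Let $I_0=M$. Let $x_0$ be feasible for* (P)*, and let $(y,w)$ be admissible, with $y^Tg(x_0)=0$ and $x_0^TBw=(x_0^TBx_0)^{1/2}$. If $x_0$ is a strict local minimiser of $L_{y,w}$ and* infimum (P) $\ge$ supremum (2GD)*, then $L_{y,w}$ is convex.*

PROOF: By (3), $N(L_{y,w})\le f(x_0)+(x_0^TBx_0)^{1/2}=L_{y,w}(x_0)$. Apply Theorem 3 to a small ball about $x_0$. ∎

**COROLLARY 3.** *If $f$ is coercive and* supremum (2GD) $<\infty$ *for some partition, then $f(x)\le C(1+|x|^2)$ for some constant $C$. In particular,* (2GD) *is unbounded whenever $f$ is a coercive polynomial of degree greater than two.*

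PROOF: By (3), $L=f-c$ satisfies $N(L)\le0$ for some constant $c$. Apply Lemma 1 to $\{1\le L\le c_1\}$ and let $c_1\to\infty$. This shows that $|\nabla L|^2/L$ is bounded on $\{L\ge1\}$. Hence $\max(L,1)^{1/2}$ is Lipschitz. ∎

## 4. SHARPNESS

We now show that $n-1$ cannot be replaced by $n-2$ in either part of Theorem 2.

**THEOREM 4.** (Exact Duality without Convexity) *Let $n\ge2$ and $\operatorname{rank}B\le n-2$. There are real analytic functions $f,g:\mathbb R^n\to\mathbb R$ with the following properties.*

(i) *$f$ is coercive and has a unique minimiser, at which $\operatorname{rank}\nabla^2f=n-2$.*

(ii) *Neither $f$ nor $f(x)+(x^TBx)^{1/2}$ is quasi-convex.*

(iii) *With $I_0=\emptyset$ and $I_1=\{1\}$, we have* minimum (P) $=$ maximum (2GD)*, and both are attained.*

PROOF: Choose orthonormal coordinates $x=(z,\bar x)\in\mathbb R^2\times\mathbb R^{n-2}$ in which the $z$-plane lies in the kernel of $B$. Put

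$$\gamma(z)=(z_1^4+30z_1^2z_2^2+z_2^4)^{1/4},\qquad \psi(t)=(1+t^4)^{1/2},\qquad \varphi=\psi\circ\gamma,$$

$$f(x)=\varphi(z)+\tfrac12|\bar x|^2,\qquad g(x)=\varphi(z)-2 .$$

Then $f$ and $g$ are real analytic, and (i) is clear. Property (ii) holds because $\varphi(1,0)=\varphi(0,1)=\sqrt2$, while $\varphi(\frac12,\frac12)=\sqrt3$.

We compute $N(\varphi)$. At a given point, the number $p^T\nabla^2\varphi\,p$ is the same for all solutions $p$ of $\nabla\varphi+\nabla^2\varphi\,p=0$, since two solutions differ by a null vector of the Hessian. For $z\neq0$, homogeneity gives $z^T\nabla\gamma=\gamma$ and $\nabla^2\gamma\,z=0$. So, with $t=\gamma(z)$, one solution is

$$p=-\frac{\psi'(t)}{t\,\psi''(t)}\,z .$$

Since $\psi'=2t^3/\psi$ and $\psi''=2t^2(3+t^4)/\psi^3$, we find

$$\varphi-\tfrac12p^T\nabla^2\varphi\,p=\psi-\frac{\psi'^2}{2\psi''}=\frac{3\psi}{2+\psi^2}\le\frac3{2\sqrt2},\tag{13}$$

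with equality at $t=1$. At $z=0$ the Hessian vanishes and the value is $1$. Hence $N(\varphi)=3/(2\sqrt2)<2$.

The minimum of (P) is $2$, attained at any $x_0=(z,0)$ with $\varphi(z)=2$. The point $(u,y,w,p)=(x_0,1,0,0)$ is feasible for (2GD) and also has value $2$.

Now take any feasible point of (2GD). Write $u=(z,\bar u)$, $p=(q,\bar p)$ and $Bw=(0,b)$. By (1), $\bar p=-\bar u-b$, so the dual objective equals

$$\Delta-\tfrac12|b|^2,\qquad\text{where }\ \Delta=\varphi(z)-\tfrac12q^T\nabla^2\varphi(z)q .$$

If $y>0$, then (2) gives $\Delta\le2$. If $y=0$, then (1) gives $\nabla\varphi(z)+\nabla^2\varphi(z)q=0$, so $\Delta\le N(\varphi)<2$. This proves (iii). ∎

Three short examples concern the other hypotheses and the conclusion.

*Convexity of $S$ is needed in Theorem 1.* Let $\chi\ne0$ be a smooth function with compact support in $(-1,1)$, and let

$$L(x)=(x_2-\chi(x_1))^2+\psi\big(\max(|x_1|-1,0)\big).$$

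This function on $\mathbb R^2$ is coercive and of class $C^2$. Its minimisers form a curved arc, along which the Hessian has rank one, so $L$ is not convex. For $|x_1|<1$, the vector $p=(0,\chi(x_1)-x_2)$ solves the equation in Definition 1 and gives the value $1$. For $|x_1|\ge1$ the variables separate, and the calculation (13) applies. So $N(L)=3/(2\sqrt2)$ is finite.

*Boundedness is needed in Corollary 1.* For the non-convex function $L(x)=(x_2-x_1^2)^2$, the vector $p=(0,x_1^2-x_2)$ solves the equation at every point and gives the value $0$. So (11) holds.

*"Convex" cannot be strengthened to "quadratic".* For $L(x)=(1+|x|^2)^{1/2}$, the value at $u$ in Definition 1 is $L(u)(1-\frac12|u|^2)\le1$. So this coercive function is second order pseudo-invex.

Note finally that the first order theory has no such limitation. Take $B=0$, no constraints, and

$$f(x)=x_1^2+(x_2-\sin x_1)^2 .$$

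The only stationary point of $f$ is its non-degenerate global minimiser. So $f$ is invex [3], and the first order dual of [16], obtained by fixing $p=0$, has the correct value $0$. But $\partial_1^2f(\pi/2,-1)=-2$, so $f$ is not convex, and by Theorem 2 the supremum of (2GD) is $+\infty$.
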